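# Valid causal inference under nonlinear unobserved confounding: the probit model is least favourable for bounded local correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common sensitivity analysis assumes a probit model for the treatment and varies the correlation $\rho$ between its error and the error of the outcome. We show that this one-parameter family is extremal in a nonparametric class. Given the covariates, treatment and potential outcome may be nonlinear functions of any number of Gaussian causes. We require that their gradients lie in two convex cones whose mutual cosines, called local correlations, belong to $[\rho_-,\rho_+]$. The sharp bounds on the mean potential outcome are then those of the probit model with a Gaussian copula at $\rho_-$ and $\rho_+$, whatever the signs of these numbers. The proof rests on a nonlinear version of Slepian's inequality that contains the inequalities of Borell and Pitt. For bounded outcomes under overlap, we give uniformly valid confidence limits for non-vanishing confounding and covariates of any dimension. If $\rho_-<0<\rho_+$, their validity needs a convergence rate for the propensity score only. With sufficiently accurate nuisance estimators, they exceed the sharp bound by order $n^{-1/2}$ when $\rho^2<1/2$, and otherwise by order $n^{-(1-\rho^2)}$ up to an arbitrarily small power of $n$. Neither exponent can be improved.

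## 1 Introduction

An observational estimate of a causal effect is credible only if it survives plausible amounts of unobserved confounding. One way to measure that amount comes from selection models (Heckman, 1979; Copas and Li, 1997; Genbäck and de Luna, 2019). Treatment follows a probit model, and its error has correlation $\rho$ with the error of the outcome. Moosavi, Gorbach and de Luna (2024) combined this model with high-dimensional nuisance estimation and obtained uniformly valid inference when $\rho$ tends to zero. They close with a caveat: a conclusion that is insensitive within their model might be sensitive to departures of another form. Real confounders are numerous, they interact, and their effects need not be monotone.

In this paper, we remove the caveat for a large class of departures. When treatment and outcome depend linearly on Gaussian causes, $\rho$ is the cosine between two coefficient vectors. For nonlinear mechanisms we replace the coefficient vectors by convex cones that contain the gradients, and we bound the cosines between the cones. We prove that the linear probit model is then least favourable, for the whole distribution of the potential outcome and in every dimension. This holds also when the range of cosines excludes zero. In that case nonlinearity can neither inflate the bias beyond the probit bounds nor cancel it. We then construct confidence limits for a fixed amount of confounding and determine their optimal rate.

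Gaussian copulas have been *assumed* in selection models and sensitivity analyses (Lee, 1983; Arellano and Bonhomme, 2017; Zheng, D'Amour and Franks, 2021). Chernozhukov, Fernández-Val and Luo (2018) represent any joint distribution by a Gaussian one whose correlation varies from point to point. Our theorem bounds that correlation by properties of the causal mechanism. Existing nonparametric analyses use other parameters. Bounds on odds ratios (Rosenbaum, 1987; Tan, 2006) exclude even one normal confounder acting linearly. Bounds on divergences or explained variance (Jin, Ren and Zhou, 2022; Chernozhukov et al., 2022) allow such a confounder, but do not identify the probit model as extremal. The use of a dual formula to protect a bound against a wrong outcome model is due to Dorn, Guo and Kallus (2025) and Ji, Lei and Spector (2023).

Our main tool, Theorem 1, extends the inequalities of Slepian (1962), Pitt (1982) and Borell (1985). For nonnegative upper bounds, its proof adapts the method of Mossel and Neeman (2015) and Neeman (2014) to cones; see also Eldan (2015) and Ledoux (2014). For positive lower bounds, that method gives a term of the wrong sign. We control this term with Gaussian isoperimetry, and we have not found the resulting inequality in the literature. Nourdin, Peccati and Viens (2014) give a different nonlinear Slepian inequality, which requires the diagonal terms of two generalized covariance matrices to agree.

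Section 2 gives the model and the results, Section 3 gives examples, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Theory and method

Let $T$ be a binary treatment, $X$ the observed covariates and $Y=TY(1)+(1-T)Y(0)$. We study $\tau=E(Y(1))$. Write
$$e(x)=E(T\mid X=x),\qquad g(x)=\Phi^{-1}(e(x)),\qquad S(y\mid x)=\mathrm{pr}(Y>y\mid X=x,T=1),$$
and let $m(x)=E(Y\mid X=x,T=1)$. Adjustment for $X$ estimates $E(m(X))$, so the confounding bias is $b=E(m(X))-\tau$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\lambda=\phi/\Phi$.

For a correlation matrix $R$ and $N\sim\mathcal N(0,R)$, the Gaussian copula is $C_R(u)=\mathrm{pr}\{\Phi(N_i)\le u_i\text{ for all }i\}$. In two dimensions we write $C_\rho$.

Let $K\subset\mathbb R^d$ be a closed convex cone and $K^*=\{x:x'\mathbf a\ge0\text{ for all }\mathbf a\in K\}$. We say that a measurable function $f$ *has gradients in $K$* if
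$$f(w+x)\ge f(w)\quad\text{for all }w\in\mathbb R^d,\ x\in K^*.$$
For Lipschitz $f$, this means that $\nabla f\in K$ almost everywhere. The property is preserved by nondecreasing transformations of $f$, so it applies to binary and discrete variables as well.

**Theorem 1.** *Let $W\sim\mathcal N(0,I_d)$, let $f_1,\dots,f_J$ have gradients in $K_1,\dots,K_J$, and let $R$ be a positive definite correlation matrix. For real $c_1,\dots,c_J$, put $u_i=\mathrm{pr}\{f_i(W)>c_i\}$. Suppose that*
$$\mathbf a'\mathbf b\le R_{ij}|\mathbf a||\mathbf b|\qquad\text{for all }i\ne j,\ \mathbf a\in K_i,\ \mathbf b\in K_j.\tag{1}$$
*Then*
$$\mathrm{pr}\{f_i(W)>c_i\text{ for all }i\}\le C_R(u_1,\dots,u_J).\tag{2}$$
*If all inequalities in (1) are reversed, so is (2). The entries of $R$ may have any sign.*

When the cones are rays, this is Slepian's inequality. For two subspaces it is Borell's noise stability theorem. It also sharpens Pitt's theorem: if all correlations of a Gaussian vector are at least $\rho\in[0,1)$, then any two increasing events $A$ and $B$ satisfy $\mathrm{pr}(A\cap B)\ge C_\rho(\mathrm{pr}(A),\mathrm{pr}(B))$. Pitt's theorem is the case $\rho=0$.

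We now state the causal assumptions. Fix $-1<\rho_-\le\rho_+<1$.

**Assumption 1.** $\kappa\le e(X)\le1-\kappa$ for some $\kappa>0$.

**Assumption 2.** For almost every $x$, the law of $(T,Y(1))$ given $X=x$ is that of $(t_x(W),y_x(W))$, where $W$ is a standard normal vector. The functions $t_x$ and $y_x$ have gradients in cones $K_T$ and $K_Y$ such that
$$\rho_-|\mathbf a||\mathbf b|\le\mathbf a'\mathbf b\le\rho_+|\mathbf a||\mathbf b|\qquad\text{for all }\mathbf a\in K_T,\ \mathbf b\in K_Y.$$

The dimension of $W$, the functions and the cones are unknown and may vary with $x$. The vector $W$ includes any noise specific to the treatment or to the outcome.

The simplest member of this class is the *probit model with correlation $\rho$*:
$$T=I\{g(X)+\eta>0\},\qquad Y(1)=q_X(\xi).\tag{3}$$
Here $(\eta,\xi)$ is standard bivariate normal with correlation $\rho$ and independent of $X$, and $q_x$ is nondecreasing. With $q_x$ affine and of constant slope, (3) is the model of Moosavi et al. (2024) with normal errors.

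For $0\le v\le1$, define $G_\rho(e,v)$ as the unique solution $s\in[0,1]$ of
$$C_\rho(e,s)=ev.$$
For an outcome in $[0,1]$, put
$$\tau(\rho)=E\int_0^1G_\rho\{e(X),S(y\mid X)\}\,dy.$$

**Theorem 2.** *Let Assumption 1 hold.*

*a. Under Assumption 2, for almost every $x$ and every $y$,*
$$G_{\rho_+}\{e(x),S(y\mid x)\}\le\mathrm{pr}\{Y(1)>y\mid X=x\}\le G_{\rho_-}\{e(x),S(y\mid x)\}.$$

*b. For each $\rho\in[\rho_-,\rho_+]$, every observed law is generated by a model (3). This model satisfies Assumption 2 and has $\mathrm{pr}\{Y(1)>y\mid X=x\}=G_\rho\{e(x),S(y\mid x)\}$.*

*c. If $0\le Y\le1$, the identified set for $\tau$ under Assumption 2 is $[\tau(\rho_+),\tau(\rho_-)]$.*

Part b shows that Assumption 2 places no restriction on the data. The theorem applies to $Y(0)$ after $T$ is replaced by $1-T$. If Assumption 2 is imposed separately for the two potential outcomes, their bounds are attained simultaneously. The identified set for the average causal effect is then the difference of the two intervals.

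The next result expresses the local correlations through the slopes of the confounders. Consider
$$T=I\{f_T(X,U)+\nu>0\},\qquad Y(1)=q_X\{f_Y(X,U)+\epsilon\}.\tag{4}$$
Here $U\in\mathbb R^d$ is unobserved, $q_x$ is nondecreasing, and $\nu,\epsilon$ are independent standard normal variables, independent of $(X,U)$. Suppose that $f_T$ and $f_Y$ are Lipschitz in $u$, with gradients in given compact convex sets $\mathcal A$ and $\mathcal B$. Let $\rho_-$ and $\rho_+$ be the minimum and maximum over $\mathcal A\times\mathcal B$ of
$$\rho(\mathbf a,\mathbf b)=\frac{\mathbf a'\mathbf b}{(1+|\mathbf a|^2)^{1/2}(1+|\mathbf b|^2)^{1/2}}.$$

**Corollary 1.** *Let Assumption 1 and (4) hold.*

*a. If $U$ is standard normal given $X$, the bounds of Theorem 2 hold. They are attained with $f_T$ and $f_Y$ affine in $u$.*

*b. Suppose instead that, given $X=x$, the $U_j$ are independent with mean $0$ and variance $1$, and that $f_T,f_Y$ are three times differentiable in $u$. Put*
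$$L_3=\sum_jE(|U_j|^3\mid X=x)\max_{f\in\{f_T,f_Y\}}\ \max_{1\le l\le3}\ \sup_u|\partial_j^lf(x,u)|^{3/l}.$$
*With $s=\mathrm{pr}\{Y(1)>y\mid X=x\}$ and an absolute constant $M$,*
$$C_{\rho_-}(e(x),s)-ML_3\le e(x)S(y\mid x)\le C_{\rho_+}(e(x),s)+ML_3.$$

By part a, an analyst who has examined all linear models with slopes in $\mathcal A$ and $\mathcal B$ has also covered all nonlinear ones. Part b extends this, approximately, to many weak confounders of any type, including binary ones.

Moosavi et al. (2024) correct the estimate by the bias formula $\rho\sigma E\{\lambda(g(X))\}$. The following theorem shows how far that formula reaches. Throughout, $r=(1-\rho^2)^{1/2}$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $E|m(X)|<\infty$.*

*a. If $Y(1)$ given $X$ is normal with variance $\sigma^2$, then*
$$\rho_-\sigma E\{\lambda(g(X))\}\le b\le\rho_+\sigma E\{\lambda(g(X))\}.$$

*b. Let $\rho_+=-\rho_-=\rho>0$, and let $\sigma^2(X)=\mathrm{var}(Y\mid X,T=1)$ with $0<E\sigma(X)<\infty$. If $\rho^2<1/2$, then for any outcome distribution*
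$$|b|\le E\{\sigma(X)\chi_\rho(X)\},\qquad\chi_\rho^2(x)=e(x)\int\frac{\phi(w)\,dw}{\Phi\{(g(x)-\rho w)/r\}}-1<\infty.$$
*This is the best bound in terms of $e$, $m$ and $\sigma$. If $\rho^2>1/2$, no finite bound in these terms exists. As $\rho\to0$, $\chi_\rho=\rho\lambda(g)+O(\rho^3)$ uniformly in $x$.*

Thus, when the observed conditional variance is constant, the true bias exceeds that formula by at most $O(\rho^3)$ over the whole class. The condition $\sqrt n\rho^3\to0$ of Moosavi et al. (2024) makes this excess negligible.

We turn to inference when the confounding does not vanish. Let $0\le Y\le1$ and $\rho_-=-\rho$ with $\rho\in(0,1)$. We construct an upper confidence limit for $\tau(-\rho)$, and hence for $\tau$. Applying it to $1-Y$ with $\rho=\rho_+>0$ gives a lower limit for $\tau$.

The data are $n$ independent observations from a law $P_n$, which may change with $n$, as may the dimension of $X$. Let $\hat e\in[\kappa,1-\kappa]$ and $\hat S\in[0,1]$ be fitted on an independent sample. Choose $v_n\in[1/n,1/4]$, and let $\tilde S$ be $\hat S$ truncated to $[v_n,1-v_n]$. Suppressing the arguments $(X,y)$, put
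$$\hat s=G_{-\rho}(\hat e,\tilde S),\quad\hat g=\Phi^{-1}(\hat e),\quad\hat a=\Phi^{-1}(\hat s),\quad\hat p=\Phi\Big(\frac{\hat g+\rho\hat a}{r}\Big),\quad\hat k=\Phi\Big(\frac{\hat a+\rho\hat g}{r}\Big),$$
$$\psi=\int_0^1\Big[\hat s+\frac{TI(Y>y)-\hat e\tilde S-\hat k(T-\hat e)}{\hat p}\Big]dy.\tag{5}$$
Let $\hat\tau$ and $\hat V$ be the sample mean and variance of $\psi$. We measure the nuisance errors by
$$\mathcal E_n=E_X(\hat e-e)^2,\qquad\mathcal H_n=\mathcal E_n+E_X\int_0^1\Big[\big(\sqrt{\hat S}-\sqrt S\big)^2+\big(\sqrt{1-\hat S}-\sqrt{1-S}\big)^2\Big]dy.$$

**Theorem 4.** *Let Assumption 1 hold and $0\le Y\le1$. Fix $\rho\in(0,1)$, $\gamma\in(\rho^2,1)$ and $\alpha\in(0,1/2)$, and put $c_\alpha=\Phi^{-1}(1-\alpha)$. Let $\Delta_n$ be constants with $n^{\gamma-1}=o(\Delta_n)$ and $\mathcal E_n=o_P(\Delta_n)$. The following hold along every sequence $P_n$ that satisfies these conditions.*

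*a. For any $\hat S$, consistent or not,*
$$\liminf_n\ \mathrm{pr}\{\tau(-\rho)\le\hat\tau+c_\alpha(\hat V/n)^{1/2}+\Delta_n\}\ge1-\alpha.$$

*b. If $\mathcal H_n=O_P(v_n)$, then*
$$|\hat\tau-\tau(-\rho)|+(\hat V/n)^{1/2}=O_P(n^{-1/2}+v_n^{1-\gamma}).$$

*c. If in addition $v_n^{1-\gamma}=o(\Delta_n)$, then $\hat\tau-c_\alpha(\hat V/n)^{1/2}-\Delta_n$ is a lower limit for $\tau(-\rho)$ with asymptotic coverage at least $1-\alpha$.*

When $\rho_-<0<\rho_+$, part a gives both ends of an uncertainty interval for $\tau$. When the range excludes zero, part c gives the end that lies nearer to the unadjusted value $E(m(X))$.

For $\rho^2<1/2$ we may take $\gamma<1/2$ and $\Delta_n=n^{-1/2}$. Validity in part a then requires only that the root mean squared error of $\hat e$ be $o_P(n^{-1/4})$. The limit lies within $O_P(n^{-1/2})$ of the sharp bound if $v_n=n^{-1/(2-2\gamma)}$ and $\mathcal H_n=O_P(v_n)$. For $\rho^2\ge1/2$ and nuisance errors $\mathcal H_n$ of order $n^{-1+o(1)}$, the excess can be made $O_P(n^{-(1-\rho^2)+\varepsilon})$ for any $\varepsilon>0$. These exponents are optimal even without covariates.

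**Theorem 5.** *Let $\rho_-=-\rho<0$ and $\alpha<1/2$. Consider the models satisfying Assumption 2 with no covariates, $e=1/2$ and a binary outcome. Let $\bar\tau_n$ be any upper limit for $\tau$ with asymptotic coverage at least $1-\alpha$, uniformly over these models. For each $\varepsilon>0$ there is $c>0$ such that, for all large $n$, one of the models has*
$$\mathrm{pr}\big\{\bar\tau_n-\tau(-\rho)\ge c\max(n^{-1/2},\,n^{-(1-\rho^2)-\varepsilon})\big\}\ge1/2.$$

## 3 Examples

**Dependent confounders of any dimension.** In (4), let $f_T$ and $f_Y$ have Lipschitz constants $L_T$ and $L_Y$. Suppose that, given $X$, the density of $U$ is a log-concave function times the standard normal density. By Caffarelli (2000), $U$ is then a 1-Lipschitz function of a standard normal vector. Assumption 2 therefore holds with
$$\rho_+=-\rho_-=\frac{L_T}{(1+L_T^2)^{1/2}}\cdot\frac{L_Y}{(1+L_Y^2)^{1/2}}.$$
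If $Y(1)$ is an arbitrary measurable function of $(X,U,\epsilon)$, we take $K_Y$ to be a subspace, and the second factor becomes one.

For a numerical case, suppose there are no covariates, half of the units are treated, and two thirds of the treated respond. Take $L_T=L_Y=1$, so that $\rho_+=1/2$. Since $C_{1/2}(1/2,1/2)=1/3$, the response rate under universal treatment is at least $1/2$. No number of such confounders, and no interaction among them, can lower it further. A single linear confounder attains it.

**Bias that cannot cancel.** Let $U$ be a standard normal scalar, and suppose that the slopes of $f_T$ and $f_Y$ lie in $[1/2,1]$. Then $[\rho_-,\rho_+]=[1/5,1/2]$. For an outcome in $[0,1]$, the bias is at least $E(m(X))-\tau(1/5)$, however the two functions bend.

**The cones must be convex.** Let $f_1=\max(W_1,W_2)$ and $f_2=(W_1+W_2)/\sqrt2$. Almost everywhere, the gradients of $f_1$ and $f_2$ have cosine $2^{-1/2}$, and $\mathrm{cov}(f_1,f_2)=2^{-1/2}$. If (2) held with this correlation at all thresholds, Hoeffding's covariance identity would give
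$$\mathrm{cov}(f_1,f_2)\le2^{-1/2}\,\mathrm{sd}(f_1)<2^{-1/2},$$
a contradiction. So a positive upper bound must cover convex combinations of gradients. A nonnegative lower bound need only be checked on the gradients themselves, because the triangle inequality extends it to the cones they generate.

## 4 Discussion

A sensitivity analysis based on (3) looks parametric, but its bounds are the exact nonparametric bounds under Assumption 2. A finding of no sensitivity therefore extends to every mechanism in that class. For such an analysis, $\rho$ should be elicited as a range of local correlations. This agrees with the correlation of the errors in the linear normal model, but not in general. In particular, with non-normal errors the parameter of Moosavi et al. (2024) differs from ours.

The exact bounds depend on a Gaussian representation of the unobserved causes. A strong discrete confounder need not admit one with small local correlations, and Corollary 1b covers only weak discrete confounders. Theorem 4 assumes bounded outcomes and sample splitting. Its results are asymptotic, and we have not studied their finite sample accuracy. Finally, by Theorem 2b the data cannot determine $[\rho_-,\rho_+]$, which must come from subject knowledge.

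## 5 Appendix

We write $A\lesssim B$ if $A\le MB$ for a constant $M$ that depends only on $\kappa$, $\rho$ and $\gamma$, where these are fixed.

### 5.1 Proof of Theorem 1

Let $\mathcal I=\phi\circ\Phi^{-1}$, with $\mathcal I(0)=\mathcal I(1)=0$. We use the inequality of Bobkov (1997): for a locally Lipschitz function $F:\mathbb R^d\to[0,1]$,
$$\mathcal I(EF(W))\le E\{\mathcal I(F(W))^2+|\nabla F(W)|^2\}^{1/2}\le E\,\mathcal I(F(W))+E|\nabla F(W)|.\tag{6}$$

Put $A_i=\{f_i>c_i\}$. If some $u_i=0$, both sides of (2) vanish, and a set with $u_i=1$ can be dropped. We may therefore assume $0<u_i<1$. For $s>0$, define
$$u_i(s,x)=\mathrm{pr}(x+\sqrt sW\in A_i),\qquad z_i=\Phi^{-1}(u_i(s,x)).$$
These functions are smooth, and $\partial_su_i=\frac12\Delta u_i$. Consequently
$$(\tfrac12\Delta-\partial_s)z_i=\tfrac12z_i|\nabla z_i|^2.\tag{7}$$

**Step 1: direction and length of the gradients.** The function $u_i(s,\cdot)$ is nondecreasing in every direction of $K_i^*$. Hence $\nabla u_i$ and $\nabla z_i$ lie in $K_i^{**}=K_i$.

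For a unit vector $\theta$, we have $\sqrt s\,\theta'\nabla u_i=E\{\theta'W\,I(x+\sqrt sW\in A_i)\}$. Among events of given probability, a half-space maximizes this expectation, so it is at most $\phi(z_i)$. Thus
$$|\nabla z_i|^2\le1/s.\tag{8}$$

**Step 2: the key inequality.** We claim that (1) implies, for $i\ne j$,
$$\nabla z_i'\nabla z_j\le\tfrac12R_{ij}\big(|\nabla z_i|^2+|\nabla z_j|^2\big).\tag{9}$$
If $R_{ij}\ge0$, this follows from (1) and the inequality between the arithmetic and geometric means.

Suppose that $R_{ij}<0$. Fix $(s,x)$ and $0<\varepsilon<s/2$, and put
$$F_i(w)=u_i(\varepsilon,x+\sqrt{s-\varepsilon}\,w),\qquad\mu_i=E|\nabla F_i(W)|.$$
Then $EF_i(W)=u_i(s,x)$ and $E\nabla F_i(W)=\sqrt{s-\varepsilon}\,\nabla u_i(s,x)$. Apply (1) to $\nabla F_i(W)$ and $\nabla F_j(\tilde W)$, where $\tilde W$ is an independent copy of $W$, and take expectations. This gives
$$(s-\varepsilon)\nabla u_i'\nabla u_j\le R_{ij}\mu_i\mu_j.$$

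As $\varepsilon\to0$, $u_i(\varepsilon,\cdot)$ tends almost everywhere to the indicator of $A_i$. The density of $x+\sqrt{s-\varepsilon}\,W$ is bounded by a constant times that of $x+\sqrt sW$. Dominated convergence therefore gives $E\,\mathcal I(F_i(W))\to0$, and (6) yields $\liminf\mu_i\ge\phi(z_i)$.

Since $R_{ij}<0$, it follows that $\nabla z_i'\nabla z_j\le R_{ij}/s$. By (8), and again because $R_{ij}<0$, the quantity $R_{ij}/s$ is at most the right side of (9). This proves the claim.

If (1) is reversed, apply the same argument to $A_i$ and the complement of $A_j$, with the cones $K_i$ and $-K_j$ and the constant $-R_{ij}$. It gives the reverse of (9).

**Step 3: a supermartingale.** Let $\Psi$ be the distribution function of $N\sim\mathcal N(0,R)$, with partial derivatives $\Psi_i$ and $\Psi_{ij}$. We have $\Psi_{ij}\ge0$ for $i\ne j$, and
$$\Psi_i(z)=\phi(z_i)\,\mathrm{pr}(N_j-R_{ij}N_i\le z_j-R_{ij}z_i\text{ for all }j\ne i).$$
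The last factor is constant in the direction of the $i$th column of $R$. Differentiating in that direction gives
$$\Psi_{ii}+z_i\Psi_i=-\sum_{j\ne i}R_{ij}\Psi_{ij}.\tag{10}$$

Let $F(s,x)=\Psi(z_1,\dots,z_J)=C_R(u_1(s,x),\dots,u_J(s,x))$. By (7), (10) and (9),
$$(\tfrac12\Delta-\partial_s)F=\sum_{i<j}\Psi_{ij}\Big\{\nabla z_i'\nabla z_j-\tfrac12R_{ij}\big(|\nabla z_i|^2+|\nabla z_j|^2\big)\Big\}\le0.$$
Let $B_t$ be a standard Brownian motion. By Itô's formula, the bounded process $F(1-t,B_t)$, $0\le t<1$, is a supermartingale. It starts at the right side of (2).

By martingale convergence, $u_i(1-t,B_t)\to I(B_1\in A_i)$ almost surely as $t\to1$. The copula $C_R$ is continuous and equals the product of its arguments on $\{0,1\}^J$. Bounded convergence now gives (2). If (1) is reversed, the process is a submartingale and (2) is reversed. ∎

### 5.2 Proof of Theorem 2

Fix $x$, and put $s=\mathrm{pr}\{Y(1)>y\mid X=x\}$. Theorem 1 with $J=2$ gives
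$$C_{\rho_-}(e,s)\le\mathrm{pr}\{T=1,Y(1)>y\mid X=x\}=eS(y\mid x)\le C_{\rho_+}(e,s).\tag{11}$$
The map $C_\rho(e,\cdot)$ is a continuous increasing bijection from $[0,1]$ to $[0,e]$. Inverting (11) proves part a.

For the same reason, $y\mapsto G_\rho\{e,S(y\mid x)\}$ is a survival function. Let $Q_x$ be its quantile function, and take $q_x=Q_x\circ\Phi$ in (3). Then
$$\mathrm{pr}\{T=1,Y(1)>y\mid X=x\}=C_\rho[e,G_\rho\{e,S(y\mid x)\}]=eS(y\mid x),$$
so the model reproduces the observed law among the treated. Write $\eta=W_1$ and $\xi=\rho W_1+rW_2$. The two cones are then rays with cosine $\rho$. The outcome $Y(0)$ can be given its observed conditional law, which proves part b.

Alternatively, $Y(0)$ can be built in the same way from $\rho_0W_1+(1-\rho_0^2)^{1/2}W_3$, for any $\rho_0\in(-1,1)$. This proves the statement about simultaneous attainment.

Part c follows because $\tau(\rho)$ is continuous by dominated convergence. ∎

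### 5.3 Proof of Corollary 1

For part a, take $W=(U,\nu,\epsilon)$. The cones generated by $\mathcal A\times\{1\}\times\{0\}$ and $\mathcal B\times\{0\}\times\{1\}$ are closed and convex. Their cosines are the numbers $\rho(\mathbf a,\mathbf b)$, which fill $[\rho_-,\rho_+]$, so Assumption 2 holds. Affine functions with slopes $\mathbf a$ and $\mathbf b$ give (3) with $\rho=\rho(\mathbf a,\mathbf b)$. The intercept of $f_T$ and the function $q_x$ are free, so Theorem 2b gives attainment.

For part b, there is $c\in[-\infty,\infty]$ such that $e$, $s$ and $eS$ are the conditional expectations of
$$\Phi(f_T),\qquad\Phi(f_Y-c),\qquad\Phi(f_T)\Phi(f_Y-c).$$
The third derivative in $u_j$ of each function is bounded by an absolute constant times the maximum in the definition of $L_3$.

Replace the $U_j$ by standard normal variables one at a time. The first two moments agree and $E(|U_j|^3\mid X=x)\ge1$. Taylor's formula therefore shows that each expectation changes in total by at most a constant times $L_3$. The Gaussian model satisfies (11), and a copula is 1-Lipschitz in each argument. ∎

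### 5.4 Proof of Theorem 3

Work conditionally on $X=x$, and omit $x$ from the notation.

For part a, Hoeffding's identity gives
$$\mathrm{cov}(T,Y(1))=\int\big[\mathrm{pr}\{T=1,Y(1)>y\}-e\,\mathrm{pr}\{Y(1)>y\}\big]dy.$$
By (11), this lies between its values under the copulas $C_{\rho_-}$ and $C_{\rho_+}$ with the same margins. Those values are $\rho_-\sigma\phi(g)$ and $\rho_+\sigma\phi(g)$. Dividing by $e$ gives the bounds on $m-E(Y(1))$, and averaging over $X$ proves part a.

For part b, Theorem 2 shows that it suffices to consider (3) with correlation $\pm\rho$. By symmetry we take $-\rho$. Put
$$p(\xi)=\mathrm{pr}(T=1\mid\xi)=\Phi\{(g-\rho\xi)/r\},\qquad\omega=e/p(\xi).$$
Then $E(\omega\mid T=1)=1$ and $\mathrm{var}(\omega\mid T=1)=\chi_\rho^2$. Moreover,
$$E(Y(1))-m=\mathrm{cov}(\omega,Y\mid T=1).$$
The Cauchy–Schwarz inequality gives the bound. Equality holds for $Y(1)=m+\sigma(\omega-1)/\chi_\rho$, which is nondecreasing in $\xi$.

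As $w\to\infty$, we have $1/p(w)=\exp\{\rho^2w^2/(2r^2)+O(w)\}$. Hence $\chi_\rho$ is finite if $\rho^2<1/2$ and infinite if $\rho^2>1/2$. In the second case, let $Y(1)$ be an increasing affine function of $\min(\omega,L)$ with observed mean $m$ and variance $\sigma^2$. The absolute bias is at least $\sigma\,\mathrm{sd}\{\min(\omega,L)\mid T=1\}$, which tends to infinity with $L$.

Finally, $\chi_\rho^2$ is an even function of $\rho$. For $|\rho|\le1/2$, the first four derivatives of $1/p(w)$ in $\rho$ are bounded by $\exp(w^2/6+M|w|+M)$, where $M$ depends only on $\kappa$. So $\chi_\rho^2$ has a uniformly bounded fourth derivative there. Also,
$$\chi_\rho^2=E\frac{\{p(\xi)-e\}^2}{e\,p(\xi)},\qquad\frac{p(\xi)-e}{\rho}\to-\phi(g)\xi\quad(\rho\to0).$$
Dominated convergence gives $\chi_\rho^2/\rho^2\to\lambda^2(g)$. Thus $\chi_\rho^2=\rho^2\lambda^2(g)+O(\rho^4)$. Since $\lambda(g)$ is bounded away from zero, the last claim follows. ∎

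### 5.5 Proof of Theorem 4

Write $C=C_{-\rho}$. For $0\le q\le e$, define $s=\Gamma(e,q)$ by $C(e,s)=q$, so that $\Gamma(e,eS)=G_{-\rho}(e,S)$. For $0<q<e$, put
$$a=\Phi^{-1}(s),\qquad z=(g+\rho a)/r,\qquad p=\partial_sC=\Phi(z),\qquad k=\partial_eC=\Phi\{(a+\rho g)/r\}.$$
Then $\partial_q\Gamma=1/p$ and $\partial_e\Gamma=-k/p$.

Condition on the training sample, and write $q=eS$ and $\hat q=\hat e\tilde S$. By (5), the bias of $\hat\tau$ for $\tau(-\rho)$ is $E_X\int_0^1\mathcal R\,dy$, where
$$\mathcal R=\Gamma(\hat e,\hat q)+\frac{q-\hat q-\hat k(e-\hat e)}{\hat p}-\Gamma(e,q).\tag{12}$$

**Step 1: tails.** The function $C(e,\cdot)$ is convex and vanishes at zero, so $q\le sp$. Also $q\ge(s/2)\,\partial_sC(e,s/2)$. The normal tail bounds give, uniformly in $e\in[\kappa,1-\kappa]$ as $s\to0$,
$$p=s^{\rho^2/r^2+o(1)},\qquad k=s^{1/r^2+o(1)},\qquad q=s^{1/r^2+o(1)}.\tag{13}$$
Put $\gamma'=(\rho^2+\gamma)/2$. It follows that, for all $0<q<e$,
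$$1/p\lesssim q^{-\gamma'},\qquad k/p\lesssim1.\tag{14}$$
Since $\hat q\ge\kappa v_n$, we obtain $|\psi|\lesssim v_n^{-\gamma}\le n^\gamma$.

**Step 2: a lower bound on the bias for every $\hat S$.** For a standard normal $\xi$ and $p\in(0,1)$, let
$$p_e(\xi)=\Phi\{(g-\rho\xi)/r\},\qquad D(e,p)=E\{p-p_e(\xi)\}_+.$$
Because $C(e,s)=E[p_e(\xi)I\{\xi>\Phi^{-1}(1-s)\}]$, we have
$$ps-C(e,s)\le D(e,p),$$
with equality when $p=\partial_sC(e,s)$. Hence
$$\Gamma(e,q)\le\frac{q+D(e,\hat p)}{\hat p},\qquad\Gamma(\hat e,\hat q)=\frac{\hat q+D(\hat e,\hat p)}{\hat p}.$$
Writing $z=\Phi^{-1}(p)$, differentiation gives
$$\partial_eD=-\Phi\Big(\frac{z-rg}{\rho}\Big),\qquad\partial_e^2D=\frac{r}{\rho\,\phi(g)}\,\phi\Big(\frac{z-rg}{\rho}\Big).$$
In particular, $\partial_eD(\hat e,\hat p)=-\hat k$. Since $\rho<1$, the ratio $\partial_e^2D/\Phi(z)$ is bounded over $z\in\mathbb R$ and $e\in[\kappa,1-\kappa]$. Taylor's formula for $D(\cdot,\hat p)$ in (12) therefore yields
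$$\mathcal R\ge-M(\hat e-e)^2.\tag{15}$$

**Step 3: coverage.** Let $\mu$ and $V$ be the conditional mean and variance of $\psi$. By (15), $\mu\ge\tau(-\rho)-\Delta_n/2$ with probability tending to one. Put $\ell_n=n^{1-\gamma}\Delta_n$, which tends to infinity.

If $V\le\ell_nn^{2\gamma-1}$, Chebyshev's inequality gives $\mathrm{pr}(|\hat\tau-\mu|>\Delta_n/2)\le4/\ell_n$.

Otherwise, $\sup|\psi-\mu|/(nV)^{1/2}\lesssim\ell_n^{-1/2}$. The Berry–Esseen theorem then shows that $(n/V)^{1/2}(\hat\tau-\mu)$ is asymptotically standard normal. Chebyshev's inequality gives $\hat V/V\to1$ in probability. Both errors are bounded in terms of $\ell_n$ alone. Together, the two cases prove part a.

**Step 4: the size of the bias.** Let $f=\phi(a)\phi(z)/r$ be the bivariate normal density at $(g,a)$ with correlation $-\rho$. The second derivatives of $C$ are
$$\partial_e^2C=\frac{\rho f}{\phi(g)^2},\qquad\partial_e\partial_sC=\frac f{\phi(g)\phi(a)},\qquad\partial_s^2C=\frac{\rho f}{\phi(a)^2}.$$
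Differentiate $C(e,\Gamma)=q$ twice in a direction $(\delta_e,\delta_q)$. The second directional derivative $\Gamma''$ satisfies
$$|\Gamma''|\le\frac{2f}p\Big\{\frac{\delta_e^2}{\phi(g)^2}+\frac{(\delta_q-k\delta_e)^2}{p^2\phi(a)^2}\Big\}.$$
Since $\phi(z)/p\lesssim1+|a|$, the first term is $\lesssim\delta_e^2$. For the second term we distinguish two cases.

* If $a\le0$, then $\phi(a)\gtrsim(1+|a|)s$, so the term is $\lesssim(\delta_q^2+k^2\delta_e^2)/(sp^2)$. Here $sp\ge q$, and $k^2/(sp^2)$ is bounded by (13).
* If $a\ge0$, then $p\gtrsim1$ and $\phi(a)\gtrsim1-s\ge e-q$. Write $\delta_q-k\delta_e=(1-k)\delta_e-(\delta_e-\delta_q)$, and note that $(1-k)^2/\phi(a)$ is bounded.

Using (14), we obtain in both cases
$$|\Gamma''|\lesssim\delta_e^2+\frac{\delta_q^2}{q^{1+\gamma'}}+\frac{(\delta_e-\delta_q)^2}{e-q}.\tag{16}$$

For $x\in[0,1]$ and $\hat x\in[\kappa v_n,1]$, let $x_t=(1-t)\hat x+tx$. We have
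$$x_t\ge(1-t)\hat x,\qquad x_t\ge tx,\qquad(x-\hat x)^2\le2(x+\hat x)(\sqrt x-\sqrt{\hat x})^2.$$
Consequently,
$$\int_0^1\frac{(1-t)(x-\hat x)^2}{x_t^{1+\gamma'}}\,dt\lesssim v_n^{-\gamma'}(\sqrt x-\sqrt{\hat x})^2\int_0^1(1-t)^{1-\gamma'}\frac{x+\hat x}{x_t}\,dt.$$
In the last integral, $\hat x/x_t\le1/(1-t)$ and $x/x_t\le\min\{1/t,\,1/((1-t)\hat x)\}$. The integral is therefore $\lesssim\log(1/v_n)$, and the whole expression is $\lesssim v_n^{-\gamma}(\sqrt x-\sqrt{\hat x})^2$.

The quantity $-\mathcal R$ is the Taylor remainder of $\Gamma$ along the segment from $(\hat e,\hat q)$ to $(e,q)$. This segment is interior except possibly at its end, where $\Gamma$ is continuous. Apply the last bound to (16), once with $x=q$ and once with $x=e-q$. Truncating $\hat S$ changes each squared difference of square roots by at most a constant factor and a term of order $v_n$. Hence
$$|\mu-\tau(-\rho)|\lesssim v_n^{-\gamma}(\mathcal H_n+v_n).\tag{17}$$

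**Step 5: the variance.** Apart from $TI(Y>y)/\hat p$, all terms in the integrand of (5) are bounded. By Jensen's inequality, (14) and $q\le2\hat q+2(\sqrt q-\sqrt{\hat q})^2$,
$$E\psi^2\lesssim1+E_X\int_0^1q\,\hat q^{-2\gamma}dy\lesssim1+v_n^{-2\gamma}(\mathcal H_n+v_n).$$
If $\mathcal H_n=O_P(v_n)$, then $v_n\ge1/n$ gives $(E\psi^2/n)^{1/2}=O_P(n^{-1/2}+v_n^{1-\gamma})$. With (17) and Markov's inequality, this proves part b.

Under the condition of part c, (17) is $o_P(\Delta_n)$. Step 3 then applies in the opposite direction. ∎

### 5.6 Proof of Theorem 5

Let $P_v$ be the model (3) with correlation $-\rho$, $e=1/2$, $Y(0)=0$ and $\mathrm{pr}(Y=1\mid T=1)=v$. Under $P_v$,
$$\tau=\tau(-\rho)=G(v),\qquad\text{where }G(v)=G_{-\rho}(1/2,v).$$
Suppose that $v'>v$ and that the two laws of the observed sample are within total variation distance $(1/2-\alpha)/2$. Coverage under $P_{v'}$ implies that, for large $n$, $\bar\tau_n\ge G(v')$ with probability at least $1/2$ under $P_v$.

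For a small constant $c_0>0$, two pairs meet this condition.

* Take $v=1/2$ and $v'=1/2+c_0n^{-1/2}$. The total variation distance is $O(c_0)$ by Pinsker's inequality. Since $G'=e/p\ge1/2$, we have $G(v')-G(v)\ge c_0n^{-1/2}/2$.
* Take $v=0$ and $v'=c_0/n$. The total variation distance is at most $c_0$. By (13), $G(v')-G(v)=n^{-(1-\rho^2)+o(1)}$.

Choosing the pair with the larger gap completes the proof. ∎
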